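# Self-tuning feedback: optimal decision times for maximal independent set selection by beeping

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scott, Jeavons and Xu showed that identical processors communicating by beeps can select a maximal independent set in $O(\log n)$ steps. Under their algorithm, however, even a typical node may have to wait this long. We give a new algorithm for the same model, in which nodes start together, can listen while beeping, and know nothing about the network. If a node and its neighbours have degree at most $D\ge2$, then for every $\epsilon\le1/2$ the node is decided, with probability at least $1-\epsilon$, within

$$O\left(\log\frac1\epsilon+\frac{\log D}{\log\big(2+\log D/\log(1/\epsilon)\big)}\right)$$

steps. We prove a matching lower bound, for all $D\ge2$ and $\epsilon\le1/16$, for every beeping algorithm that never selects adjacent nodes. The new algorithm keeps the overall time of $O(\log n)$ and the constant expected number of beeps per node, while reducing the expected time at each node to $O(\log D/\log\log D)$.

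## 1. INTRODUCTION

A set of nodes in a network is a maximal independent set (MIS) if no two of its members are adjacent and every other node is adjacent to a member. Selecting such a set without central control is a basic task in distributed computing. Afek *et al.* observed that cells in the developing fly carry out this task with very primitive signals, and they designed algorithms that do the same in $O(\log^2 n)$ steps [2, 1].

We use the following *beeping model*. Identical nodes start simultaneously, with private random bits and no information about the network. In each *exchange* a node either beeps or stays silent, and in both cases it learns whether at least one neighbour beeped. Joining the independent set is irrevocable, and two adjacent nodes must never both join. A node is *settled* once it or one of its neighbours has joined.

Scott, Jeavons and Xu [13] introduced feedback into this process. A node halves its probability of beeping when it hears a beep, and otherwise doubles it, up to a maximum of $1/2$. Their main theorem says that all $n$ nodes are then settled in $O(\log n)$ steps with high probability. They also showed that each node beeps $O(1)$ times in expectation. Casteigts *et al.* later reduced the constant in the time bound to 76 [5].

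The time at which the *last* node is settled cannot be improved beyond a constant factor, because $n/2$ disjoint edges already require $\Omega(\log n)$ exchanges [1]. A finer measure, emphasised by Ghaffari [6], is the time needed to settle a *given* node with probability $1-\epsilon$. Taking $\epsilon$ polynomially small in $n$ recovers the overall time. Ghaffari showed that the feedback algorithm settles a node of degree $d$ in $O(\log d+\log(1/\epsilon))$ steps [7], and this is the best bound we know of for the beeping model. The first term is unavoidable for that algorithm: on a complete graph, with high probability, nothing is settled during the first $\frac12\log n$ steps.

More is known when nodes can send numerical messages. For networks of maximum degree $D$, Bar-Yehuda *et al.* [4, Theorem 3.1] obtain $O(\log D/\log K+K^2\log(1/\epsilon))$ rounds. Their nodes compute the sum of their neighbours' probabilities, and adjust their own by a common factor $K$ chosen in advance.

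Lower bounds are known at the two ends of the range. For constant $\epsilon$, Balliu *et al.* [3] adapted the construction of Kuhn, Moscibroda and Wattenhofer [12] to obtain $\Omega(\log D/\log\log D)$. Khoury and Schild proved a bound of $\Omega(\log D)$ for selecting a complete MIS [10], and more recently one of $\Omega(\log n/\log\log n)$ [11]. These results leave open how quickly a node can be settled by beeps, and how the best possible time depends on $\epsilon$ between the two extremes.

## 2. RESULTS

We answer both questions up to a constant factor, in terms of the degree. Logarithms are to base 2. For $D\ge2$ and $0<\epsilon\le1/2$, write

$$h=\log D,\qquad \lambda=\log(1/\epsilon),\qquad \rho=2+h/\lambda,\qquad F(D,\epsilon)=\lambda+\frac{h}{\log\rho}.$$

Our first result is that, for $\epsilon\le1/16$, every beeping algorithm needs $\Omega(F(D,\epsilon))$ exchanges at some node of some network of maximum degree at most $D$ (see Theorem 1 and Corollary 2). The term $h/\log\rho$ is necessary even with messages of unlimited size. In particular, no algorithm achieves $O(\log D/\log\log D+\log(1/\epsilon))$: when $\lambda=h/\log h$, the correct order is $\log D/\log\log\log D$.

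Our main result is that a single beeping algorithm meets this lower bound for all $D$ and $\epsilon$ at once (see Theorem 3). Here $D$ need only bound the degrees of the node concerned and its neighbours. The result implies the $O(\log n)$ theorem of [13]. It gives $o(\log D)$ steps whenever $\epsilon=D^{-o(1)}$, and the expected time at each node is $O(\log D/\log\log D)$ (see Corollary 6). Each node beeps fewer than 16 times in expectation (see Theorem 7).

The idea of a larger feedback factor comes from [4]. Tuning that factor to a prescribed pair $(D,\epsilon)$ already gives $O(F(D,\epsilon))$ rounds with numerical messages. In our algorithm each node finds its own factor by listening, as shown in Table 1. The analysis rests on a switching inequality (Lemma 4), which pays for any growth in the probabilities around a node with a proportional chance of settling that node.

| | |
|---|---|
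| 1. | **for** $T=1,2,4,8,\ldots$, while active **do** |
| 2. | &emsp;CALIBRATION: for $i=1,\ldots,T$, take a step with probability $2^{-iT}$ |
| 3. | &emsp;Let $c$ be the first $i$ at which no beep was heard ($c=T$ if there is none) |
| 4. | &emsp;Set $p_k=2^{-k}$ for $k\le T$, and $p_k=2^{-T-c(k-T)}$ for $k>T$ |
| 5. | &emsp;FEEDBACK: set $k=2T$ and **repeat** $7T$ times |
| 6. | &emsp;&emsp;Take a step with probability $p_k$ |
| 7. | &emsp;&emsp;**if** a beep was heard **then** $k\leftarrow k+1$ **else** $k\leftarrow\max\{k-1,1\}$ |

Table 1: The algorithm at each node. In any step, a node that beeps and hears no beep joins the set.

The same method gives a variant that recovers from arbitrary node states in $O(\log n)$ steps with high probability, provided that the nodes share a reliable counter (see Corollary 9). Giakkoupis, Turau and Ziccardi [8] obtained this recovery time without a counter, but with a common bound on the maximum degree. They asked whether knowledge of the network can be avoided. Our variant avoids it when a counter is available.

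## 3. LOWER BOUND FOR ARBITRARY ALGORITHMS

In this section we allow messages of any size in each round. Nodes may also have distinct identifiers, and may know the number of vertices and a bound on the degrees. We use geometrically increasing degrees to make two kinds of vertex look alike, as in [12], and cliques to make one kind rare in every independent set, as in [3]. Random connections prevent the remaining vertices from being dominated efficiently; they play a related role in [11].

THEOREM 1. *Let $t\ge1$ and $K\ge2$ be integers. For any randomised $t$-round algorithm that always outputs an independent set, there is a graph of maximum degree at most $K^{41t}$ in which some vertex is left unsettled with probability greater than $4^{-1-3t/K}$.*

PROOF. Set $r=t+2$, $g=2^{6r}$, and $s_i=g^2K^i$ for $1\le i\le r+1$. A *type* is a vector $x\in\{0,1\}^r$, with the convention that $x_0=0$. We write $e_i$ for the $i$th unit vector.

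Let $N$ be a large multiple of $s_{r+1}$; all asymptotic notation in this proof refers to $N\to\infty$. For each type $x$ take a set $V_x$ of $N\prod_{i=1}^r w_i(x_i)$ vertices, where $w_i(0)=g$ and $w_i(1)=s_i-g$. An *$i$-block* is a set of $s_i$ vertices of one of the following two kinds:

- A *pure* $i$-block, for $i\le r+1$, consists of vertices of a single type $x$ with $x_{i-1}=1$.
- A *mixed* $i$-block, for $i\le r$, consists of $g$ vertices of a type $x$ with $x_{i-1}=x_i=0$, and $s_i-g$ vertices of type $x+e_i$.

For each $i\le r$, the sizes of the sets $V_x$ allow all the vertices to be partitioned into $i$-blocks. The vertices with $x_r=1$ can also be partitioned into $(r+1)$-blocks. Choose these $r+1$ partitions independently and uniformly at random, and make every block a clique. Every degree is less than

$$\sum_i s_i\le2g^2K^{r+1}\le K^{13r+2}\le K^{41t}.$$

Assign identifiers and port numbers uniformly at random, and let $I$ be the output of the algorithm.

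CLAIM 1. *Each vertex of $V_0$ belongs to $I$ with probability at most $1/s_2+o(1)$.*

Starting from a fixed vertex, reveal in turn the blocks containing vertices at distance at most $t$ from it. This draws a bounded number of vertices, each uniformly from at least $N-O(1)$ candidates. With probability $1-o(1)$ no vertex is met twice. The revealed graph is then a tree of cliques whose shape depends only on the type of its root.

We show that the trees for types $0$ and $e_1$ are isomorphic. We match their vertices level by level, preserving the indices of blocks, so that the types of matched vertices at depth $j$ agree in all coordinates from $j+2$ onwards. This holds for the roots.

Suppose that matched vertices at depth $j\le t$ have types $x$ and $y$. As $r\ge j+2$, we have $x_r=y_r$, so both or neither lie in an $(r+1)$-block. Consider their $i$-blocks, for any index $i$ other than the one through which they were reached. Types within an $i$-block can differ only in coordinate $i$.

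- If $i\le j+2$ or $i=r+1$, any matching of the remaining members preserves agreement from coordinate $j+3$ onwards.
- If $j+3\le i\le r$, then $x_{i-1}=y_{i-1}$ and $x_i=y_i$. The two blocks therefore have equally many remaining members with a 1 in coordinate $i$, and we match them so as to preserve that coordinate.

This gives the isomorphism. The algorithm sees nothing outside these trees, so the probabilities of joining $I$ for the two roots differ by $o(1)$. But $V_{e_1}$ is partitioned into pure 2-blocks, so at most a fraction $1/s_2$ of it lies in $I$. The claim follows by symmetry among vertices of the same type.

Now put $M=|V_0|$ and $\delta=(1-1/K)^r\ge2^{-r}$.

CLAIM 2. *With probability $1-o(1)$, at least $\delta M/2$ vertices of $V_0$ have no neighbour in $I\setminus V_0$.*

For each $i\le r$, exactly $M/g$ of the $i$-blocks meet $V_0$, and their other members all have type $e_i$. No $(r+1)$-block meets $V_0$. Since $V_{e_i}$ is partitioned into pure $(i+1)$-blocks,

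$$|I\cap V_{e_i}|\le\frac Mg\cdot\frac{s_i-g}{s_{i+1}}\le\frac{M}{gK}.$$

It is therefore enough to show that, with probability $1-o(1)$, *every* choice of $M/(gK)$ of these blocks for each $i$ leaves at least $\delta M/2$ vertices of $V_0$ uncovered.

For each $i$, number the $M/g$ blocks at random. There are at most $2^{rM/g}$ ways to choose the sets of numbers. For a fixed choice, the blocks cover independent, uniformly random subsets $S_1,\ldots,S_r$ of $V_0$, each of size $M/K$.

Hoeffding's inequality [9] states that the size of the intersection of a uniformly random $m$-subset with a fixed set exceeds its mean by $z$ or more with probability at most $\exp(-2z^2/m)$. Let $U_i$ be the number of vertices of $V_0$ outside $S_1\cup\dots\cup S_i$. Conditional on the earlier sets,

$$U_i\ge(1-1/K)U_{i-1}-\frac{\delta M}{2r}$$

except with probability at most $\exp(-\delta^2M/(2r^2))$. Together these $r$ inequalities give $U_r\ge\delta M/2$. As $16^r\ge2r^3$, we have $\delta^2/(2r^2)\ge r/g$. The failure probability, summed over all choices, is thus at most $r(2/e)^{rM/g}=o(1)$. This proves the claim.

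Each member of $I\cap V_0$ settles at most $rg$ vertices of $V_0$, including itself. Moreover $rg/s_2\le r/(4g)\le\delta/8$. By the two claims, the expected fraction of $V_0$ left unsettled is at least $\delta/2-\delta/8-o(1)$, which exceeds $\delta/4$ for large $N$. Hence, for some outcome of the construction, some vertex is unsettled with probability greater than $\delta/4$. Finally, $1-1/K\ge4^{-1/K}$ and $r\le3t$, so $\delta/4\ge4^{-1-3t/K}$. □

COROLLARY 2. *Let $D\ge2$ and $\epsilon\le1/16$. Suppose that an algorithm never selects adjacent vertices, and settles each vertex of each graph of maximum degree at most $D$ within $t\ge1$ rounds with probability at least $1-\epsilon$. Then $t>h/(82\log\rho)$. If the rounds are exchanges of the beeping model, then $t\ge F(D,\epsilon)/83$.*

PROOF. Suppose that $t\le h/(82\log\rho)$, and take $K=\lceil\rho\rceil\le\rho^2$. Then $K^{41t}\le D$. Since $K\ge h/\lambda$ and $\lambda\ge4$, we also have $2+6t/K\le\lambda$. Thus $4^{-1-3t/K}\ge\epsilon$, contradicting Theorem 1.

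For the beeping model it remains to show that $t\ge\lambda$, for which we use the standard argument on a single edge [1]. Given that its endpoints have so far produced the same specified sequence of beeps and silences, their states are independent and identically distributed. They therefore act alike in the next exchange with probability at least $1/2$, and in all $t$ exchanges with probability at least $2^{-t}$. Given such a common sequence, their outputs are again independent and identically distributed. They never both join, so neither joins. Hence $2^{-t}\le\epsilon$. □

In particular, failure probability $D^{-1/2}$ requires $\Omega(\log D)$ rounds. A passing remark in [3, Section 3.1] suggests otherwise, but it does not follow from the theorem of [4] cited there.

## 4. UPPER BOUND FOR LOCALLY CHOSEN FEEDBACK FACTORS

As in [13], a *step* consists of two exchanges. In the first, each active vertex $u$ beeps independently with some probability $q(u)\le1/2$. A vertex that beeps and hears no beep joins the set, and announces this in the second exchange. It and its neighbours then become inactive. The selected set is always independent, and the active vertices are exactly the unsettled ones. Unless we mention announcements, "beep" refers to the first exchange.

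A *scale* is a sequence of positive numbers $p_1,p_2,\ldots$ with $p_1=1/2$ and $p_{k+1}\le p_k/2$. In a *feedback step*, each active vertex has its own scale and a *level* $k\ge1$, and beeps with probability $p_k$. It moves to level $k+1$ if it hears a beep, and to level $\max\{k-1,1\}$ otherwise.

*Definition 1.* The algorithm runs in phases $T=1,2,4,\ldots$. Phase $T$ consists of $8T$ steps.

- In calibration step $i$, for $i=1,\ldots,T$, every active vertex beeps with probability $2^{-iT}$. Let $c(u)$ be the first $i$ at which $u$ hears no beep, or $T$ if there is none.
- Each active vertex $u$ then adopts the scale with $p_k=2^{-k}$ for $k\le T$ and $p_k=2^{-T-c(u)(k-T)}$ for $k>T$. Starting from level $2T$, it performs $7T$ feedback steps.

THEOREM 3. *Let $v$ be a vertex of any graph, and suppose that $v$ and its neighbours have degree at most $D$, where $D\ge2$. Under the algorithm in Definition 1, for every $t\ge1$,*

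$$\mathbb P[v\text{ is active after }t\text{ steps}]\le3\exp\left(-\frac{t}{5120\,D^{96/t}}\right).\tag{1}$$

*Consequently, for every $\epsilon\le1/2$, the vertex $v$ is settled within $O(F(D,\epsilon))$ steps with probability at least $1-\epsilon$.*

We first prove two lemmas about a single step. In both, we condition on the past and assume that $v$ is active at the start of the step. Let $A$ be the event that $v$ is still active at the end, and let $\kappa=1-\mathbb P[A]$. Let $Q$ be the set of neighbours of $v$ that are active at the start and hear no beep. Define

$$W=\mathbf 1_A\sum_{u\in Q}q(u).$$

LEMMA 4. *In any step, $\mathbb E W\le\kappa$.*

PROOF. Identify an outcome with the set $B$ of vertices that beep. Consider a pair $(B,u)$ such that, in outcome $B$, the event $A$ holds and $u\in Q$. Then $u\notin B$, since otherwise $u$ would join and settle $v$. The outcome $B'=B\cup\{u\}$ satisfies

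$$\mathbb P[B']=\frac{q(u)}{1-q(u)}\,\mathbb P[B]\ge q(u)\,\mathbb P[B].$$

In outcome $B'$ the vertex $u$ joins, so $A$ fails. Any other vertex that joins in $B'$ also joins in $B$, so $u$ is the only neighbour of $v$ that joins in $B'$. Thus $B'$ determines both $u$ and $B$. Summing the inequality over all pairs $(B,u)$ gives the result. □

Write $W_s$ for the value of $W$ in step $s$, taking it to be zero if $v$ is already inactive. Since $v$ becomes inactive at most once, Lemma 4 shows that, over any fixed sequence of steps,

$$\mathbb E\sum_s W_s\le1.\tag{2}$$

Next we combine the level of $v$ and the weight of its neighbourhood in a potential function. These two quantities are also tracked in [13, 5, 7]. If $v$ has degree $d$, call a probability *large* when it exceeds $1/(6d+6)$. Let $X$ be the sum of the current values $p_k$ of the active neighbours of $v$, counting only the large ones. For $K\ge2$ set

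$$a=\frac1{2K},\qquad b=\frac1{12K},\qquad \Phi=(1+X)^a\,2^{b\ell},$$

where $\ell$ is the level of $v$. Put $\Phi=0$ when $v$ is inactive. Note that $\Phi\ge1$ while $v$ is active. Primes will denote values after a step.

LEMMA 5. *Suppose that the scale of every active neighbour of $v$ satisfies $p_k\le Kp_{k+1}$ whenever $p_k$ is large. Then, in a feedback step,*

$$\mathbb E\Phi'\le\left(1-\frac1{48K}\right)\Phi.$$

PROOF. Put $y=X/(1+X)$. On $A$, let $R=(1+X')/(1+X)$ and $S=2^{\ell'-\ell}$.

A neighbour that hears a beep contributes at most half as much to $X'$ as it did to $X$. A neighbour $u\in Q$ contributes at most $Kq(u)$ to $X'$. Hence $\mathbf 1_AX'\le X/2+KW$, and Lemma 4 gives

$$\mathbb E[\mathbf 1_AR]\le1-y/2+K\kappa.$$

The probability that $v$ hears a beep is at most $\min\{1,X\}+1/6\le2y+1/6$, and in that case $\mathbf 1_AS\le2$. Suppose instead that it hears none. If $\ell>1$, then $\mathbf 1_AS\le1/2$. If $\ell=1$, then $\mathbf 1_AS\le1$ and $v$ joins with conditional probability $1/2$. Therefore

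$$\mathbb E[\mathbf 1_AS]\le\tfrac12+\tfrac32\left(2y+\tfrac16\right)=\tfrac34+3y.$$

The weighted inequality of arithmetic and geometric means gives $R^aS^b\le aR+bS+1-a-b$. It follows that

$$\begin{aligned}\frac{\mathbb E\Phi'}{\Phi}&\le a(1-y/2+K\kappa)+b(3/4+3y)+(1-a-b)(1-\kappa)\\&=1-b/4-(a/2-3b)y-(1-a-b-aK)\kappa.\end{aligned}$$

We have $a/2=3b$, $aK=1/2$ and $a+b\le7/24$, so this is at most $1-b/4$, as required. □

PROOF OF THEOREM 3. Fix a phase $T$ and condition on any earlier history that leaves $v$ active. Set

$$i=\lceil3h/T\rceil+1,\qquad K=2^i\le4D^{3/T}.$$

We shall show that

$$\mathbb P[v\text{ is active after phase }T]\le3e^{-T/(40K)}.\tag{3}$$

If $i>T$ then $K>T$ and (3) is trivial, so assume that $i\le T$. Let $\mathcal E$ be the event that no vertex within distance two of $v$ beeps in calibration step $i$. There are at most $D^2+1\le D^3$ such vertices, so $\mathcal E$ fails with probability at most $D^32^{-iT}\le2^{-T}$.

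CLAIM 3. *At the start of the feedback steps, $\mathbb E[\mathbf 1_{\mathcal E}\Phi]\le2\cdot2^{T/(6K)}$.*

Suppose that $\mathcal E$ holds and $v$ is still active. Every active neighbour $u$ then heard no beep in calibration step $c(u)\le i$. In that step it used probability $2^{-c(u)T}$, which exceeds its present value $p_{2T}$. Hence $X$ is at most the sum of $W_s$ over the calibration steps. The claim follows from (2), since $(1+X)^a\le1+X$ and $\ell=2T$.

CLAIM 4. *The probability that $\mathcal E$ holds and $v$ is active at the end of the phase is at most $2e^{-T/(40K)}$.*

On $\mathcal E$, each ratio $p_k/p_{k+1}$ in the scale of an active neighbour $u$ is either $2$ or $2^{c(u)}\le K$. Lemma 5 therefore applies to all $7T$ feedback steps. The probability in question is at most the final value of $\mathbb E[\mathbf 1_{\mathcal E}\Phi]$, which by Claim 3 is at most

$$2\exp\left(\frac TK\left(\frac{\ln2}{6}-\frac7{48}\right)\right)\le2e^{-T/(40K)}.$$

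This proves the claim, and adding the probability that $\mathcal E$ fails gives (3).

Inequality (1) is trivial for $t<16$. Otherwise let $T$ be the largest power of two with $16T\le t$. Phase $T$ ends at step $8(2T-1)<t$. Since $T>t/32$, we have $K\le4D^{96/t}$, and (1) follows from (3).

For the last assertion write $F=F(D,\epsilon)$. As $\rho\ge2$ and $\log\rho\le\frac32\sqrt\rho$,

$$F\ge\frac{\lambda+h}{\log\rho}\ge\frac{\lambda\rho}{2\log\rho}\ge\frac{\lambda\sqrt\rho}{3}.\tag{4}$$

If $t\ge30720F$, then $t\ge192h/\log\rho$, and so $D^{96/t}\le\sqrt\rho$. By (4), the right side of (1) is then at most $3e^{-2\lambda}\le2^{-\lambda}=\epsilon$. □

COROLLARY 6. *The algorithm in Definition 1 has the following properties.*

*(i) On any graph with $n\ge2$ vertices, and for any $\gamma\ge1$, it selects an MIS within $O(\gamma\log n)$ steps with probability at least $1-n^{-\gamma}$. Its expected running time is $O(\log n)$.*

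*(ii) If $v$ and its neighbours have degree at most $D$, where $D\ge4$, then the expected time to settle $v$ is $O(\log D/\log\log D)$.*

PROOF. For (i), note that $F(n,n^{-\gamma-1})\le(\gamma+2)\log n$ and take a union bound over the vertices. Summing the resulting tail bounds over integers $\gamma$ gives the expectation.

For (ii), if $t\log t\ge192h$ then $D^{96/t}\le\sqrt t$. This holds for all $t$ beyond some $t_0=O(h/\log h)$. By (1), the expected time is at most $t_0+\sum_{t\ge1}3e^{-\sqrt t/5120}=t_0+O(1)$. □

## 5. BIT COMPLEXITY

A node that raises its probability by a large factor risks many unsuccessful beeps. For this reason the scales in Definition 1 use large factors only below the probability $2^{-T}$. This preserves the constant bound on beeps from [13].

THEOREM 7. *Under the algorithm in Definition 1, the expected number of beeps made by any vertex, including its announcement, is less than 16.*

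PROOF. The expected number of first-exchange beeps made by $v$ equals the expected sum of the probabilities it uses. In phase $T$, the calibration steps contribute at most $2\cdot2^{-T}$ to this sum, and the feedback steps at levels $T$ or more contribute at most $7T2^{-T}$. Summing over $T=1,2,4,\ldots$ gives less than 11.

Now consider a feedback step at a level below $T$. Charge it to the most recent earlier feedback step of that phase in which $v$ heard no beep. Such a step exists because $v$ started at level $2T$.

A step that receives a charge must have left $v$ at a level below $T$. It therefore began at a level of at most $T$, and raised the probability by a factor of at most 2. If it used probability $p$, then the steps charged to it use probabilities totalling at most $2p+p+p/2+\cdots=4p$.

Given the past, whether $v$ beeps is independent of whether it hears a beep. So the expected sum of $p$ over the feedback steps in which $v$ hears no beep equals the probability that $v$ joins in a feedback step. The charged steps thus contribute at most 4 in expectation. There is at most one announcement, so the total is less than 16. □

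## 6. RECOVERY FROM ARBITRARY STATES

Suppose now that faults may leave the nodes with arbitrary levels and arbitrary beliefs about membership, after which no further faults occur. We assume that all nodes can read a common counter $s=1,2,\ldots$ which is never corrupted, as in the synchronous-clock model of [1].

*Definition 2.* All vertices use one fixed scale. *Cycle* $s$ consists of a feedback step followed by a *probe step*. In the probe step every active vertex beeps with probability $p_j$, where $j$ is the largest power of two dividing $s$. A vertex that hears no beep replaces its level $k$ by $\min\{k,j\}$, and other levels are unchanged.

To repair faults, members announce themselves in the second exchange of every step, and a member that hears an announcement leaves the set. A non-member is active in the next step exactly when it heard no announcement.

After one step, the members are independent and none has an active neighbour. After two steps, the active vertices are exactly the unsettled ones. From the end of the first cycle, therefore, no member leaves, and steps operate as in Section 4.

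THEOREM 8. *Let $v$ have degree $d$. Suppose that $p_m\le1/(6d+6)$, that $K\ge2$, and that $p_k\le Kp_{k+1}$ for all $k<m$. Start the algorithm in Definition 2 at any cycle, with any node states. For $t\ge64m$, the probability that $v$ is unsettled after $t+1$ cycles is at most $2e^{-t/(300K)}$.*

PROOF. Discard the first cycle. Lemma 5 applies to every feedback step. In a probe step the level of $v$ does not rise and $\mathbf 1_AX'\le X+W$. Using $R^a\le aR+1-a$ and Lemma 4, we obtain

$$\mathbb E\Phi'/\Phi\le a(1+\kappa)+(1-a)(1-\kappa)\le1.$$

Let $J$ be the largest power of two with $16J\le t$, so that $J>t/32\ge2m$. Exactly one of the first $2J$ cycles has $j=J$. Let $\mathcal E$ be the event that no neighbour of $v$ beeps in that probe step. It fails with probability at most $dp_J\le2^{-J/2}/6$.

Suppose that $\mathcal E$ holds and $v$ is active after these $2J$ cycles. Its level is then at most $3J$. Any neighbour $u$ contributing to $X$ has level below $m$. So at some point $u$ either heard no beep in a feedback step or had its level lowered by a probe. Consider the last such step. The value $p_k$ of $u$ has not increased since then, so it was large immediately afterwards, and is at most $K$ times the probability with which $u$ beeped in that step.

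Thus $X$ is at most $K$ times the sum of the values of $W$ over these cycles. By (2) and the inequality $(1+X)^a\le1+aX$,

$$\mathbb E[\mathbf 1_{\mathcal E}\Phi]\le(1+aK)\,2^{3Jb}=\tfrac32\cdot2^{J/(4K)}.$$

A further $14J$ cycles reduce this bound by a factor of at least $e^{14J/(48K)}$, to at most $\frac32e^{-J/(9K)}$. Adding the probability that $\mathcal E$ fails, and using $J>t/32$, completes the proof. □

COROLLARY 9. *With a common counter, the following hold from arbitrary node states and without knowledge of the network.*

*(i) The scale $p_k=2^{-k}$ produces a permanent MIS within $O(\log n)$ steps with high probability.*

*(ii) If $\epsilon\le1/2$ is fixed in advance, there is a scale such that, for every $D\ge2$, each vertex of degree at most $D$ is settled within $O(F(D,\epsilon))$ steps with probability at least $1-\epsilon$, whatever the degrees of its neighbours.*

PROOF. For (i), take $K=2$ and $m=\lceil\log(6n)\rceil$, and use a union bound.

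For (ii), define the scale by $p_k/p_{k+1}=2+\sqrt{k/\lambda}$. By (4), this ratio is at least $\rho^{1/4}$ for $k\ge3F$. Taking $m=19\lceil F\rceil$ gives

$$p_m\le\tfrac12\rho^{-4F}\le\tfrac12D^{-4}\le\frac1{6D+6}.$$

With $K=2+\sqrt{m/\lambda}$, Theorem 8 bounds the number of steps by $O(m+K\lambda)=O(m+\lambda)=O(F)$. □

## 7. CONCLUSION

We have shown that the time needed to settle a node by beeping, with failure probability $\epsilon\le1/16$ in networks of maximum degree $D\ge2$, is $\Theta(F(D,\epsilon))$. One algorithm attains this bound throughout the range, without knowing either parameter and with a constant expected number of beeps per node. Messages of unlimited size cannot improve it by more than a constant factor when $\epsilon\ge1/D$, since the second term of $F$ is then at least a constant fraction of the whole. We have not tried to optimise the constants.

Three questions remain. Our lower bound uses graphs much larger than their degrees, so it does not determine the best expected time per node in terms of $n$ alone; Corollary 6 gives $O(\log n/\log\log n)$. We do not know whether a single algorithm can achieve the optimal bound for all $\epsilon$ in terms of a node's own degree. Finally, our recovery result leaves open the question of [8] for networks with no common counter.
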